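# Near-Optimal Use of a Prior Ranking in Estimating a Probability Mass Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a probability mass function (pmf) on $k$ symbols from $n$ independent samples under Kullback-Leibler loss. A prior estimate $q$ is fixed in advance and may be arbitrarily wrong. Call a pmf *concordant* if it is nondecreasing in the pair (observed count, prior probability). We construct a concordant estimate and compare it with the best concordant pmf chosen with knowledge of both the truth and the sample. For every true pmf, the expected excess loss is at most

$$\min\left\{k/n,\ (k/n^3)^{1/4},\ (d/n)^{2/3},\ n^{-4/7}\right\}$$

times a factor polylogarithmic in $nk$, where $d$ is the number of distinct values of $q$. This is optimal up to such a factor when $n$ and $k$ are large, $k\le e^n$, and no value of $q$ is shared by more than $2k/d$ symbols.

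We also consider smoothing rules that are monotone in the prior and may depend on the truth, but are fixed before sampling. Against these, a randomized variant attains the rate $\min\{k/n,n^{-2/3}\}$, again up to logarithmic factors. This is the optimal rate already known without any prior.

## 1 Introduction

Consider $n$ independent draws from an unknown pmf $p$ on $\{1,\dots,k\}$, $k\ge2$, and let $n_i$ be the count of symbol $i$. The loss of an estimate $u$ is $D(p,u)=\sum_i p_i\log(p_i/u_i)$, with natural logarithms. We are also given a pmf $q$ that does not depend on the sample. In language modeling, $q$ may be Zipf's law for a known ranking of the words, or a model trained on other text. No relation between $p$ and $q$ is assumed.

Jedynak and Khudanpur (2005) sought a principled way of combining the counts with $q$, and they supported their proposal by two order properties. We retain only the following consequence of those properties. A pmf $u$ is *concordant* if

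$$n_i\ge n_{i'}\ \text{ and }\ q_i\ge q_{i'}\quad\Longrightarrow\quad u_i\ge u_{i'}. \tag{1}$$

Nothing is required when the evidence and the prior disagree. Let $\mathcal C$ be the set of concordant pmfs. Let $\mathcal C_0\supset\mathcal C$ be the set obtained by imposing (1) only when $n_i=n_{i'}$. Both sets depend on the sample.

How close can an estimate come to the best member of $\mathcal C$? If $q$ takes $d$ distinct values, we show that the answer is

$$\rho(n,k,d)=\min\left\{\frac kn,\ \Big(\frac{k}{n^3}\Big)^{1/4},\ \Big(\frac dn\Big)^{2/3},\ n^{-4/7}\right\}, \tag{2}$$

up to factors polylogarithmic in $nk$. The upper bound holds for every $q$ (Theorem 1). The lower bound holds for large $n$ and $k$ with $k\le e^n$, provided that each value of $q$ is taken at most $2k/d$ times (Theorem 2). This covers the uniform prior and every strict ranking.

We first review the estimates that enter the comparison.

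### 1.1 The Maximum Likelihood Set

The Maximum Likelihood Set (MLS) consists of the pmfs under which the observed counts are a most probable count vector. Jedynak and Khudanpur select its member closest to $q$. Their properties (27) and (34) show that this member is concordant.

The MLS itself is too small for our purpose. Take $k=n$ and $p$ uniform, so that $p\in\mathcal C$. By their inequality (28), every $u$ in the MLS has $u_i\ge n_i/(2n)$. Each symbol seen at least three times therefore receives excess mass at least $1/(2n)$. The expected fraction of such symbols tends to $1-5/(2e)$. By the inequalities of Pinsker and Jensen, every selection from the MLS has expected loss above $0.003$ for large $n$.

We will keep their plan of an admissible set defined by linear inequalities, but place the inequalities on the counts of counts.

### 1.2 Bayesian and Interpolated Estimates

The add-$\beta$ rules are concordant, as are all estimates of the form

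$$u_i\propto (n_i-\delta)_+ +\beta q_i,\qquad \delta\ge0,\ \beta>0. \tag{3}$$

This form includes posterior means under Dirichlet priors centered at $q$, linear interpolation with $q$, and interpolated absolute discounting; see Chen and Goodman (1996). Membership in $\mathcal C$ does not depend on how the parameters were chosen.

### 1.3 Good-Turing and Competitive Estimates

The Good-Turing estimate (Good, 1953) need not be monotone in the counts, but it belongs to $\mathcal C_0$. So does its back-off version, which shares the unseen mass in proportion to $q$.

Orlitsky and Suresh (2015) introduced two benchmarks that use no prior. The rates below are for a Poisson sample size and ignore logarithms.

The *natural oracle* knows $p$ but must give equal mass to equal counts. For large alphabets, the optimal excess loss over it is $n^{-1/2}$; see also Acharya et al. (2013).

The *permutation oracle* knows $p$ up to relabeling. Han et al. (2025) showed that nonparametric maximum likelihood attains the optimal excess loss $\min\{k/n,n^{-2/3}\}$ over it. They name fixed sample sizes and $n$-gram smoothing as open directions. The latter is also studied by Falahatgar et al. (2020).

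For every $q$, the natural oracle lies in $\mathcal C_0$ and the permutation oracle lies in $\mathcal C$. Our benchmarks are thus more demanding. All our results are for a fixed sample size.

### 1.4 Side Information and Isotonic Regression

Balasundaram and Thangaraj (2026) study squared error when $p$ is known to be near a guess, or when the alphabet is split into likely and unlikely symbols. Empirical Bayes estimation of normal means with covariates is treated by Cohen, Greenshtein and Ritov (2010) and by Ignatiadis and Wager (2019), who also use cross-fitting. To our knowledge, the rate (2) has not appeared before.

We borrow several ideas.

- Valiant and Valiant (2016) fit counts of counts by linear programming.
- Davies and Kovac (2001) impose constraints on all intervals at once.
- Schervish (1989) writes a loss as an integral over thresholds.
- Gopalan et al. (2022) turn accuracy on a family of sets into competitiveness with a class of rules.

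The orders $m^{1/3}$ and $m^{1/2}$ that occur below are familiar from isotonic regression on $m$ points in one and two dimensions (Zhang, 2002; Chatterjee, Guntuboyina and Sen, 2018).

## 2 The Admissible Set

Throughout,

$$L=\log(3nk),\qquad t=\sqrt{20L},\qquad \lambda_i=np_i,\qquad \pi_\lambda(r)=e^{-\lambda}\lambda^r/r!.$$

We write $X\lesssim Y$ if $X\le CL^CY$ for an absolute constant $C$.

Number the values of $q$ from $1$ to $d$ in increasing order. Let $c(i)$ be the *level* of symbol $i$, and let $k_c$ be the number of symbols at level $c$. Symbol $i$ occupies the *cell* $(c(i),n_i)$. Cells with a common count form a *row*, and cells with a common level form a *column*. A *rectangle* is the product of an interval of levels and an interval of $\{0,\dots,2n\}$. We write $\hat A(S)$ for the number of symbols in a set $S$ of cells.

A *model* is a list $\mu=(\mu_1,\dots,\mu_d)$ of measures on $[0,n]$ with total mass at most $2k$. Put

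$$A_\mu(c,r)=\int\pi_\lambda(r)\,d\mu_c(\lambda),\qquad B_\mu(c,r)=\int\lambda\pi_\lambda(r)\,d\mu_c(\lambda)=(r+1)A_\mu(c,r+1),$$

and extend both functions additively to sets of cells. The true model is $\mu^p_c=\sum_{i:c(i)=c}\delta_{\lambda_i}$.

In a *grid model*, each $\mu_c$ has mass $k_c$ and is carried by $\{1/k,2/k,\dots,n\}$, and $\sum_c\int\lambda\,d\mu_c\le2n$. Rounding each $\lambda_i$ up to this grid turns $\mu^p$ into a grid model $\mu^\circ$. The admissible set is

$$\mathcal A(\hat A)=\Big\{\text{grid models }\mu:\ \big|\sqrt{A_\mu(Q)}-\sqrt{\hat A(Q)}\big|\le2t\ \text{ for every rectangle }Q\Big\}. \tag{4}$$

Each condition in (4) is a pair of linear inequalities in $\mu$, so this set is a polytope.

### 2.1 The Estimate Associated with a Model

A *rule* is a positive function $g(c,r)$, defined for $r\le n$, that is nondecreasing in $c$. It yields the pmf

$$p^g_i\propto g(c(i),n_i).$$

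To *clip* a function is to replace its value at $(c,r)$ by the nearest point of the interval

$$[g^-(r),g^+(r)]=\big[\max\{1/k,(\sqrt r-t)_+^2\},\ (\sqrt r+t)^2\big].$$

For a grid model $\mu$, let

$$\bar g_\mu(c,r)=\max_{a\le c}\ \min_{b\ge c}\ (r+1)\,\frac{A_\mu([a,b]\times\{r+1\})}{A_\mu([a,b]\times\{r\})}. \tag{5}$$

Let $g_\mu$ be $\bar g_\mu$ clipped, and abbreviate $p^{g_\mu}$ to $p^\mu$.

### 2.2 Motivating Examples

If $q$ is uniform, then $d=1$. In that case (5) is the formula of Good (1953) and Robbins (1956), applied to fitted counts of counts.

If $q$ is a strict ranking, the row $r=0$ of (5) pools adjacent ranks into blocks. An unseen symbol receives a weight equal to the fitted number of singletons per unseen symbol in its block. An informative ranking produces many blocks, and a reversed ranking is pooled away. Only the order of the values of $q$ is used.

### 2.3 Properties of the Admissible Set

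**Proposition 1.** *For every grid model $\mu$, the rule $g_\mu$ is nondecreasing in both arguments. Hence $p^\mu$ is concordant. Moreover, $D(p,p^\mu)\lesssim1$ for every $p$ and every sample.*

The constraints (4) concern numbers of symbols, whereas the loss depends on their masses. The next proposition passes from the former to the latter. For $y\ge 0$, put

$$\Delta^\mu_y=yA_\mu-B_\mu,\qquad w^\mu_y=yA_\mu+B_\mu,\qquad \Lambda_j=\big[(j-t)_+^2,\ (j+1+t)^2\big].$$

**Proposition 2.** *Let $\mu,\mu'$ be models with $|\sqrt{A_{\mu'}(Q)}-\sqrt{A_\mu(Q)}|\le5t$ for every rectangle $Q$. Let $I$ be an interval of levels, $r\le n$, $j=\lfloor\sqrt r\rfloor$ and $y\in\Lambda_j$. Then*

$$\big|(\Delta_y^{\mu'}-\Delta_y^\mu)(I\times\{r\})\big|\ \lesssim\ \sqrt{\frac{w_y^\mu(I\times\{r\})}{j+1}}+1. \tag{6}$$

The proofs of both propositions, and of the three theorems below, are in the Appendix.

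## 3 Selecting an Element from the Admissible Set

Any selection will do. Fix a procedure that picks a member $\mu$ of (4), or an arbitrary grid model if (4) is empty, and let $\tilde p=p^\mu$.

**Theorem 1.** *Let $n\ge1$ and $k\ge2$, and let $p$ and $q$ be arbitrary. With probability at least $1-(nk)^{-10}$, the set $\mathcal A(\hat A)$ contains $\mu^\circ$, and each of its members $\mu$ satisfies*

$$D(p,p^\mu)-\min_{u\in\mathcal C}D(p,u)\ \lesssim\ \rho(n,k,d), \tag{7}$$

$$D(p,p^\mu)-\min_{u\in\mathcal C_0}D(p,u)\ \lesssim\ \min\{k/n,\ n^{-1/2}\}. \tag{8}$$

*The estimate $\tilde p$ is always concordant, and it satisfies (7) and (8) in expectation.*

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $n\ge C_0$, that $C_0\le k\le e^n$, and that $k_c\le2k/d$ for every level $c$. Then for every estimate $\hat u$, possibly randomized, there is a pmf $p$ with*

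$$E\Big[D(p,\hat u)-\min_{u\in\mathcal C}D(p,u)\Big]\ \ge\ \frac{c_0\,\rho(n,k,d)}{(\log n)^{1/3}}.$$

For a strict ranking and $k$ polynomial in $n$, the optimal rate thus has three regimes.

| Alphabet size | Rate, up to logarithms |
|---|---|
| $k\le n^{1/3}$ | $k/n$ |
| $n^{1/3}\le k\le n^{5/7}$ | $(k/n^3)^{1/4}$ |
| $k\ge n^{5/7}$ | $n^{-4/7}$ |

Here is an informal account of the last exponent. Counts near $\sigma^2$ fluctuate over a band of about $\sigma$ rows. If the band holds $m$ symbols, a concordant pmf can fit about $\min\{\sigma^{2/3}m^{1/3},m^{1/2}\}$ parameters to the noise in it. There is room for $\sigma$ such bands when $\sigma^3m\approx n$. The total is largest at $\sigma=n^{1/7}$, where it equals $n^{3/7}$. Each parameter is worth about $1/n$.

### 3.1 Rules Fixed Before Sampling

The minimum in (7) is taken after the sample is seen. If the competing rule must be fixed beforehand, the dependence on $d$ disappears.

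Split the alphabet into two halves by independent fair coin tosses. For each half, let $\hat A'$ count only its own symbols, and select $\mu$ from $\mathcal A(2\hat A')$ by the procedure above. Give each symbol $i$ of the *other* half the weight $g_\mu(c(i),n_i)$. Normalizing all $k$ weights yields an estimate $\check p$, which need not be concordant.

**Theorem 3.** *For all $n\ge1$, $k\ge2$, $p$ and $q$, and every rule $g$ that does not depend on the sample or the coin tosses,*

$$E\,D(p,\check p)-E\,D(p,p^g)\ \lesssim\ \min\{k/n,\ n^{-2/3}\}. \tag{9}$$

*The rule may depend on $p$ and need not be monotone in the count.*

*Conversely, there are absolute constants $c_0,C_0>0$ such that the following holds when $n\ge C_0$ and $C_0\le k\le e^n$. For every $q$ and every estimate in place of $\check p$, some $p$ and $g$ make the left side of (9) at least $c_0\min\{k/n,n^{-2/3}\}/(\log n)^{1/3}$.*

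### 3.2 Numerical Issues

Finding a member of (4) is a linear feasibility problem with $dnk$ variables and $O(d^2n^2)$ constraints. Formula (5) then requires one isotonic regression per observed count. The grid and the tolerance $t$ were chosen to keep the proofs short, and we make no claim about their practical performance.

## 4 Language Modeling

Let $p$ be the distribution of the next word in a given context, and let $q$ be a lower-order model built from independent text. By Theorem 1, the single estimate $\tilde p$ is within $\rho(n,k,d)$, up to logarithms, of the MLS estimate and of every estimate (3). This holds even if the parameters in (3) are tuned on an unlimited test set. For the uniform prior, the theorem gives the rate of Han et al. (2025) against a stronger oracle.

One may fear that a detailed but wrong ranking does harm. For $\check p$ it does not, at the level of rates.

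**Corollary.** *Let $p^{\rm perm}$ be the permutation oracle, that is, the posterior mean of $p$ under a uniformly random relabeling. For every $p$ and every $q$,*

$$E\,D(p,\check p)-E\,D(p,p^{\rm perm})\lesssim\min\{k/n,n^{-2/3}\}.$$

*Proof.* We have $p^{\rm perm}_i\propto\sum_\tau p_{\tau(i)}\prod_l p_{\tau(l)}^{n_l}$, the sum being over permutations. Suppose $n_i\ge n_{i'}$, and pair permutations that differ by exchanging $i$ and $i'$. Each pair contributes to $p_i^{\rm perm}-p_{i'}^{\rm perm}$ a nonnegative multiple of

$$(x-y)(x^{n_i}y^{n_{i'}}-y^{n_i}x^{n_{i'}})\ge0,$$

where $x=p_{\tau(i)}$ and $y=p_{\tau(i')}$. So $p^{\rm perm}$ is concordant for the uniform prior.

Apply Theorem 1 with the uniform prior and $\mu=\mu^\circ$, using Proposition 1 on the exceptional event. The resulting rule is within the stated rate of $p^{\rm perm}$ in expectation. It is determined by $p$ and is a function of the count alone. It is therefore a permitted competitor in (9) for every $q$. □

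## 5 Conclusion

Linear constraints on the counts of counts over rectangles suffice to compete with every pmf that respects the evidence and the prior together. The excess loss is (2) up to logarithmic factors, and this is optimal under the conditions of Theorem 2. Against rules fixed in advance, a full prior ranking can be used with no loss in the exponent. We have not optimized the logarithmic factors, which depend on $k$, and we have not treated priors computed from the same sample.

## A Appendix

### A.1 Preliminaries

Let $K(\lambda,x)=\lambda\log(\lambda/x)-\lambda+x$. The inequality $\log z\le2(\sqrt z-1)$ gives $K(\lambda,x)\ge(\sqrt\lambda-\sqrt x)^2$. For a nonnegative vector $x$ with sum $|x|>0$,

$$nD(p,x/|x|)=\sum_iK(\lambda_i,x_i)-K(n,|x|)\le\sum_iK(\lambda_i,x_i), \tag{10}$$

with equality if $|x|=n$.

The function $K(\lambda,\cdot)$ decreases up to $\lambda$, then increases, and has derivative at most $1$. Hence, if $|\sqrt\lambda-\sqrt r|\le t$, clipping $x$ in row $r$ increases $K(\lambda,x)$ by at most $1/k$.

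Let $X$ be a sum of independent variables in $[0,b]$, or a Poisson variable with $b=1$. The Chernoff bound for the tail beyond $x$, on either side of the mean, is $\exp(-K(x,EX)/b)$. Hence, for $s>0$,

$$P\big(|\sqrt X-\sqrt{EX}|>s\sqrt b\big)\le2e^{-s^2}. \tag{11}$$

Similarly, $\pi_\lambda(r)\le\pi_r(r)e^{-(\sqrt\lambda-\sqrt r)^2}$. For $r\ge1$, Stirling's formula gives $1/(e\sqrt r)\le\pi_r(r)\le1/\sqrt r$.

The counts have the law of independent Poisson variables with means $\lambda_i$, conditioned on summing to $n$. An event of probability $\epsilon$ for independent Poisson counts therefore has probability at most $e\sqrt n\,\epsilon$ for the actual counts.

For $0\le j\le\sqrt n$, the *band* $W_j$ consists of the cells with $j^2\le r<(j+1)^2$ and $r\le n$. Write $\sigma=\sigma_j=j+1$ and $Y_j=\Lambda_j\cap[1/k,\infty)$. The band has at most $2\sigma$ rows. On it, clipped functions take values in $Y_j$. Considering $j<2t$ and $j\ge2t$ separately gives

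$$|\Lambda_j|\lesssim\sigma,\qquad \max\Lambda_j\lesssim\sigma^2,\qquad\int_{Y_j}\frac{dy}y\lesssim\frac1\sigma,\qquad \min\Lambda_j\ge\frac{\sigma^2}{16}\ \text{ if }j\ge2t. \tag{12}$$

Call a quantity *negligible* if it is $O((nk)^{-10})$. If $\lambda\notin\Lambda_j$ and $r$ is a row of $W_j$, then $\pi_\lambda(r)\le e^{-t^2}=(3nk)^{-20}$. Such $\lambda$ contribute negligibly to all sums over $W_j$ below. In particular, for any model $\mu$, any $S\subset W_j$ and any $y\in\Lambda_j$, we have, up to negligible terms,

$$|\Delta^\mu_y(S)|\lesssim\sigma A_\mu(S),\qquad w^\mu_y(S)\lesssim\sigma^2A_\mu(S). \tag{13}$$

### A.2 Proofs of the Propositions

*Proof of Proposition 1.* The ratio in (5) equals $M_{r+1}/M_r$, where $M_r=\sum_{c=a}^b\int\lambda^re^{-\lambda}d\mu_c$. It is nondecreasing in $r$ by the Cauchy-Schwarz inequality. Increasing $c$ enlarges the range of the maximum and shrinks that of the minimum. So $\bar g_\mu$ is nondecreasing in both arguments. Clipping preserves this, since $g^-$ and $g^+$ are nondecreasing. Finally, $p^\mu_i\ge1/(k^2g^+(n))$, which bounds the loss. □

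*Proof of Proposition 2.* Put $F(R)=A_\mu(I\times R)$, $F'(R)=A_{\mu'}(I\times R)$ and $\eta=\sum_{c\in I}(\mu'_c-\mu_c)$. For intervals $R\subset[0,2n]$, the hypothesis gives

$$|F'(R)-F(R)|\lesssim\sqrt{F(R)}+1. \tag{14}$$

We must bound

$$\int(y-\lambda)\pi_\lambda(r)\,d\eta=y(F'-F)(r)-(r+1)(F'-F)(r+1).$$

Let $h=\lfloor j/(4t+4)\rfloor$ and $\nu=\lceil t^2\rceil$. If $h<2\nu^2$, then $\sigma,r,y\lesssim1$. In that case (6) follows from (14) at the points $r$ and $r+1$.

Suppose now that $h\ge2\nu^2$. Let $\Lambda=\{\lambda:|\sqrt\lambda-\sqrt r|\le t+1\}$. Outside $\Lambda$, we have $\pi_\lambda(r+l)\le e^{-t^2}$ for $0\le l\le h$. Inside $\Lambda$, the ratio $z=\lambda/r$ satisfies $|\log z|\le4(t+1)/j\le1/h$. Moreover,

$$\pi_\lambda(r)z^l=a_l\,\pi_\lambda(r+l),\qquad a_l=\prod_{s=1}^l(1+s/r),$$

where $1=a_0\le\dots\le a_h\le2$. It follows that $F([r,r+h))\le ehF(r)$, up to a negligible term.

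For real $x\in[0,h]$ define

$$\psi(x)=\int_\Lambda\frac{z^x-1}{z-1}\,\pi_\lambda(r)\,d\eta(\lambda),$$

reading the fraction as $x$ when $z=1$. At an integer $x$, $\psi(x)$ differs negligibly from $\sum_{l<x}a_l(F'-F)(r+l)$. Summation by parts and (14) then give

$$|\psi(x)|\lesssim Z:=\sqrt{\sigma F(r)}+1,\qquad x=0,1,\dots,h.$$

Expand $z^x$ in powers of $x$. We have $|x\log z|\le1$ and $|\log z/(z-1)|\le2$. So the Taylor polynomial $P$ of $\psi$ of degree $\nu$ satisfies

$$|P-\psi|\le 8kh/\nu!\le8kh\,e^{-t^2}\quad\text{on }[0,h].$$

This error stays negligible after multiplication by $r$ or $y$.

Markov's inequality for polynomials of degree at most $\nu$ states that $\|P'\|\le2\nu^2\|P\|/h$ in the supremum norm on $[0,h]$. Every point of $[0,h]$ is within $1/2$ of an integer. Since $h\ge2\nu^2$, it follows that $\|P\|$ is at most twice the maximum of $|P|$ at the integers, as in Ehlich and Zeller (1964). Also $\sigma\lesssim h$. Therefore

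$$\|P\|\lesssim Z,\qquad \|P'\|\lesssim Z/\sigma,\qquad \|P''\|\lesssim Z/\sigma^2.$$

Finally,

$$\int_\Lambda(y-\lambda)\pi_\lambda(r)\,d\eta=(y-r)\big[\psi(1)-\psi(0)\big]-r\big[\psi(2)-2\psi(1)+\psi(0)\big].$$

Since $|y-r|\lesssim\sigma$ and $r\le\sigma^2$, the right side is $\lesssim Z$ in absolute value. As $y\ge\sigma^2/16$, this proves (6). □

Summing (6) over at most $2\sigma$ rows and using the Cauchy-Schwarz inequality gives the following consequence. If $S\subset W_j$ meets each row in an interval, then under the same hypothesis

$$|(\Delta_y^{\mu'}-\Delta_y^\mu)(S)|\lesssim\sqrt{w^\mu_y(S)}+\sigma. \tag{15}$$

### A.3 Three Lemmas

For a grid model $\mu$, put

$$\omega_{j,c}=\sigma_j^{-2}\int_{\Lambda_j}\lambda\,d\mu_c,\qquad m_j=\sum_c\omega_{j,c}.$$

Each $\lambda$ belongs to at most $2t+2$ of the intervals $\Lambda_j$. Hence

$$\sum_j\sigma_j^2m_j\lesssim n,\qquad\sum_jm_j\lesssim k,\qquad B_\mu(W_j)\lesssim\sigma_j^2m_j+1. \tag{16}$$

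A *table* is a pair $(A,B)$ of nonnegative functions on cells, extended additively to sets. We associate with it $\Delta_y=yA-B$. Given a table and a clipped rule $g$, define

$$R_j=\sum_{W_j}\Big[A\,(g_\mu-g)-B\log\frac{g_\mu}g\Big]=\int_{Y_j}\big[\Delta_y(S_y^+)-\Delta_y(S_y^-)\big]\frac{dy}y, \tag{17}$$

where

$$S_y^+=W_j\cap\{g_\mu>y\ge g\},\qquad S_y^-=W_j\cap\{g>y\ge g_\mu\}.$$

The second equality in (17) holds cell by cell.

**Lemma 1.** *Suppose that for some $N\ge1$, all $y\in Y_j$, and both $S=S_y^+$ and $S=S_y^-$,*

$$|(\Delta_y-\Delta^\mu_y)(S)|\lesssim\sqrt{Nw^\mu_y(S)}+N\sigma.$$

*Then $R_j\lesssim N^{2/3}m_j^{1/3}+N$.*

*Proof.* In each row, (5) is the max-min formula for the isotonic least squares regression of $B_\mu/A_\mu$ with weights $A_\mu$. We use its standard optimality conditions (Robertson, Wright and Dykstra, 1988, Chapter 1). For every final segment $U$ of the row,

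$$\sum_U(A_\mu\bar g_\mu-B_\mu)\ge0,$$

with equality when $U=\{\bar g_\mu>y\}$. In particular, equality holds for the whole row.

Let $S_y=S_y^+\cup S_y^-$ and $M_y=\Delta^\mu_y(S_y^-)-\Delta_y^\mu(S_y^+)$. Consider a row $r$ that meets $S_y$. Then $g^-(r)\le y<g^+(r)$, so the sets $\{g_\mu>y\}$ and $\bar U=\{\bar g_\mu>y\}$ agree in this row. With $U=\{g>y\}$, the contribution of the row to $M_y$ is

$$\Delta^\mu_y(U)-\Delta^\mu_y(\bar U)\ge\sum_{U\triangle\bar U}A_\mu|\bar g_\mu-y|.$$

The sets $U$ and $\bar U$ are nested, so this contribution also equals $|\Delta^\mu_y(U\triangle\bar U)|$. Summing over rows,

$$M_y\ge\sum_{S_y}A_\mu|\bar g_\mu-y|\ge0,\qquad B_\mu(S_y)\le yA_\mu(S_y)+M_y. \tag{18}$$

Fix $0<\theta\le1/(2\sigma)$, and let $a(y)=A_\mu(W_j\cap\{|\bar g_\mu-y|\le\theta y\})$. By (18),

$$w^\mu_y(S_y)\le2ya(y)+3M_y/\theta.$$

Thus, for some $\Gamma\lesssim1$, the bracket in the integral (17) is at most

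$$-M_y+\Gamma\sqrt{NM_y/\theta}+\Gamma\sqrt{Nya(y)}+\Gamma N\sigma\ \lesssim\ \sqrt{Nya(y)}+N/\theta.$$

Furthermore,

$$\int_0^\infty a(y)\,dy=\frac{2\theta}{1-\theta^2}\sum_{W_j}A_\mu\bar g_\mu\le3\theta B_\mu(W_j).$$

Integrating against $dy/y$, and using (12), (16) and the Cauchy-Schwarz inequality, we obtain

$$R_j\lesssim\sqrt{N\theta\sigma(m_j+1)}+\frac N{\theta\sigma}.$$

Take $\theta\sigma=1/2$ if $m_j\le N$, and $\theta\sigma=\frac12(N/m_j)^{1/3}$ otherwise. □

The *sample table* is $(\hat A,\hat B)$, where $\hat B(S)$ is the sum of the $\lambda_i$ over the symbols in $S$. Write $\hat\Delta_y=y\hat A-\hat B$.

**Lemma 2.** *With probability at least $1-(nk)^{-10}$, the following three statements hold.*

*(a) $|\sqrt{n_i}-\sqrt{\lambda_i}|\le t$ for all $i$.*

*(b) $\mu^\circ\in\mathcal A(\hat A)$.*

*(c) For every $\mu\in\mathcal A(\hat A)$, every $j$, every rectangle $Q\subset W_j$ and every $y\in Y_j$,*

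$$|(\hat\Delta_y-\Delta_y^\mu)(Q)|\lesssim\sqrt{w^\mu_y(Q)}+\sigma.$$

*Proof.* Write $A_p,B_p,\Delta^p_y,w^p_y$ for the quantities belonging to $\mu^p$. Let $z_j=\min\Lambda_j$, and for $Q\subset W_j$ put

$$X_Q=\sum_{i:\lambda_i\in\Lambda_j}(\lambda_i-z_j)\,\mathbf 1\{(c(i),n_i)\in Q\}.$$

For independent Poisson counts, apply (11) with $s=t$ to each $n_i$, each $\hat A(Q)$ and each $X_Q$, the last with $b=|\Lambda_j|$. There are at most $19n^2k^2$ such variables. So all the resulting bounds hold for the actual counts with the stated probability. In this proof, expectations refer to the Poisson law.

Statement (a) is immediate. Rounding changes each Poisson law by at most $1/k$ in total variation. Hence $|A_{\mu^\circ}(Q)-A_p(Q)|\le1$, which gives (b).

By (a), $\hat\Delta_y(Q)=(y-z_j)\hat A(Q)-X_Q$. The expectation of the right side differs negligibly from $\Delta^p_y(Q)$. Hence

$$|(\hat\Delta_y-\Delta^p_y)(Q)|\lesssim(y-z_j)\sqrt{A_p(Q)}+\sqrt{\sigma EX_Q}+\sigma.$$

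If $j\ge2t$, then $(y-z_j)^2\lesssim\sigma^2\lesssim y$ and $\sigma EX_Q\lesssim\sigma^2A_p(Q)$. If $j<2t$, then $\sigma\lesssim1$, $(y-z_j)^2\lesssim y$ and $EX_Q\le B_p(Q)$. In both cases the bound is $\lesssim\sqrt{w^p_y(Q)}+\sigma$.

An admissible $\mu$ has $|\sqrt{A_\mu}-\sqrt{A_p}|\le3t$ on all rectangles. Thus (15) applies with $\mu'=\mu^p$, and also $A_p(Q)\lesssim A_\mu(Q)+1$. These two facts give

$$w^p_y(Q)=2yA_p(Q)-\Delta^p_y(Q)\lesssim w^\mu_y(Q)+\sigma^2.$$

Statement (c) now follows from (15) and the triangle inequality. □

On the event of Lemma 2, statement (a) and (12) also give

$$|\hat\Delta_y(S)|\lesssim\sigma\hat A(S)\qquad(S\subset W_j,\ y\in Y_j). \tag{19}$$

**Lemma 3.** *Assume the event of Lemma 2. Let $\mu$ be admissible, $j\ge2t$ and $y\in Y_j$. If $U\subset W_j$ is closed upward within $W_j$ in both coordinates, then*

$$|(\hat\Delta_y-\Delta^\mu_y)(U)|\lesssim\sigma(\sqrt{m_j}+1).$$

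*Proof.* In this band, $\pi_\lambda(r)\le2/\sigma$ and $\mu_c(\Lambda_j)\le16\omega_{j,c}$. So, up to negligible terms,

$$A_\mu(c,r)\le32\,\omega_{j,c}/\sigma. \tag{20}$$

Renumber the rows of the band from $0$. Let $H\le4\sigma$ be a power of two that is at least their number. Write $U=\{(c,r):c\ge\tau(r)\}$, where $\tau$ is nonincreasing, and extend $\tau$ constantly past the last row. All sets below are intersected with the band.

At stage $l$, cut $[0,H)$ into $2^l$ blocks $[r,r+h)$ of height $h=H2^{-l}$. Let $U_l\subset U$ be the set that uses the threshold $\tau(r)$ throughout each such block. Then $U\setminus U_l$ is contained in the union $V_l$ of the $2^l$ rectangles

$$[\tau(r+h),\tau(r))\times[r,r+h).$$

These rectangles have disjoint ranges of levels. By (20), $A_\mu(V_l)\lesssim2^{-l}m_j+1$.

The set $U_{l+1}\setminus U_l$ is a disjoint union of at most $2^l$ rectangles inside $V_l$. Lemma 2(c), (13) and the Cauchy-Schwarz inequality give

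$$|(\hat\Delta_y-\Delta^\mu_y)(U_{l+1}\setminus U_l)|\lesssim\sigma(\sqrt{m_j}+2^l).$$

The set $U_0$ is a single rectangle, and it obeys the same bound with $l=0$.

Stop at the first $l$ with $2^l\ge\min\{H,\sqrt{m_j}\}$. There are $O(L)$ stages, so the claimed bound holds for $U_l$. If $2^l=H$, then $U=U_l$ and we are done.

Otherwise $A_\mu(V_l)\lesssim\sqrt{m_j}+1$. By (4),

$$\hat A(V_l)\lesssim A_\mu(V_l)+2^l\lesssim\sqrt{m_j}+1.$$

Now (13) and (19) bound the contribution of $U\setminus U_l$. □

### A.4 Proof of Theorem 1

Work on the event of Lemma 2, and let $\mu$ be admissible. Given $u\in\mathcal C$, extend $nu$ to all cells by

$$(c,r)\mapsto\max\{nu_i:c(i)\le c,\ n_i\le r\},$$

with value $0$ if the set is empty. Let $g$ be this function clipped. It is nondecreasing in both arguments. For $u\in\mathcal C_0$, use $n_i=r$ in place of $n_i\le r$; then $g$ is nondecreasing in $c$.

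In either case the extension equals $nu_i$ at the cell of $i$. By (10) and the remark on clipping,

$$n\big[D(p,p^\mu)-D(p,u)\big]\le1+\sum_jR_j,$$

where $R_j$ is (17) for the sample table. We have three bounds on $R_j$.

First, (12) and (19) give $R_j\lesssim\hat A(W_j)$.

Second, each of $S_y^\pm$ meets every row in an interval. If $u\in\mathcal C$, it also meets every column in an interval. So it is a disjoint union of at most $N$ rectangles, where $N=2\sigma$ for $u\in\mathcal C_0$ and $N=\min\{2\sigma,d\}$ for $u\in\mathcal C$. Lemma 2(c) and the Cauchy-Schwarz inequality verify the hypothesis of Lemma 1. Hence $R_j\lesssim N^{2/3}m_j^{1/3}+N$.

Third, if $u\in\mathcal C$, then $R_j\lesssim\sqrt{m_j}+1$. For $j<2t$ this follows from the second bound. For $j\ge2t$, the bracket in the integral (17) equals

$$-M_y+(\hat\Delta_y-\Delta^\mu_y)(W_j\cap\{g_\mu>y\})-(\hat\Delta_y-\Delta^\mu_y)(W_j\cap\{g>y\}).$$

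Here $M_y\ge0$ by (18), and both sets are closed upward. So Lemma 3 and (12) give the claim.

It remains to sum over the bands. The first two bounds give $R_0\lesssim\min\{k,n^{1/3}\}$, and $\min\{k,n^{1/3}\}\le n\rho$.

For $J=2,4,8,\dots$, let $T_J$ be the sum of $R_j$ over $J\le\sigma_j<2J$. There are $O(L)$ such groups. Use $\sum_j j^2\hat A(W_j)\le n$, together with (16) and Hölder's inequality. For $u\in\mathcal C$, the three bounds become

$$T_J\lesssim\min\{k,n/J^2\}, \tag{21}$$

$$T_J\lesssim N^{2/3}n^{1/3}+NJ,\qquad N=\min\{J,d\}, \tag{22}$$

$$T_J\lesssim\sqrt{J\min\{k,n/J^2\}}+J. \tag{23}$$

If $J>n^{1/3}$, then (21) gives $T_J\lesssim\min\{k,n^{1/3}\}$. Suppose that $J\le n^{1/3}$. We check the four terms of $n\rho$ in turn.

- By (21), $T_J\lesssim k$.
- The square root in (23) is at most $(nk)^{1/4}$. Together with (21), this gives $T_J\lesssim(nk)^{1/4}+\min\{k,n^{1/3}\}\lesssim(nk)^{1/4}$.
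- Use (22) if $J\le(n/d)^{1/3}$, and (21) otherwise. Either way, $T_J\lesssim d^{2/3}n^{1/3}$.
- Use (22) if $J\le n^{1/7}$, and (23) otherwise. Either way, $T_J\lesssim n^{3/7}$.

This proves (7).

For $u\in\mathcal C_0$, (21) still holds, and (22) holds with $N=J$. Using (22) for $J\le n^{1/4}$ and (21) otherwise gives $T_J\lesssim\sqrt n$. Since also $T_J\lesssim k$, this proves (8).

Proposition 1 bounds the loss outside the event of Lemma 2, and the bounds in expectation follow. □

### A.5 Proof of Theorem 2

In this proof, $c$ and $C$ denote positive absolute constants that may change from line to line. We draw $p$ at random. No estimate will do much better than a certain posterior mean, whereas a concordant pmf chosen in hindsight will.

*Parameters.* Let $G=\lceil64\sqrt{\log n}\rceil$ and

$$a=\max\Big\{1,\ \big\lfloor\min\{d/4,\ (k^3/n)^{1/8},\ n^{1/7}\}\big\rfloor\Big\}.$$

Let $S$ be the largest multiple of $2a$ not exceeding $(nG/(8a^4))^{1/3}$. It is positive because $nG\ge64a^7$. Put

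$$H=S/a,\qquad s=S/3,\qquad J=\min\{\lfloor S/G\rfloor,\lfloor k/(4a^4)\rfloor\}.$$

If $k\ge n^{1/3}$, then $k/a^4\ge(n/a^4)^{1/3}\ge n^{1/7}$. Otherwise $a=1$. In both cases, $J$ exceeds any given constant once $C_0$ is large, and

$$Ja^2\ge c\,G^{-2/3}\,n\rho(n,k,d). \tag{24}$$

Form $a$ groups of consecutive whole levels, in increasing order, each with at least $k/(2a)$ symbols. For $a=1$, take all levels. For $a\ge2$, close a group as soon as it reaches that size. It then has at most $k/(2a)+2k/d\le k/a$ symbols, so $a$ groups can be formed.

*The random pmf.* For $1\le v\le J$, let $z_v=S^2+vGS\le2S^2$. For each $v$ and each group $\alpha\in\{1,\dots,a\}$, reserve a *block* of $a^3$ symbols from that group, the blocks being disjoint. Give these symbols the values

$$\lambda_i=z_v+\alpha H\pm s,$$

with independent fair signs. Call them *light* symbols. Their values lie in $[S^2,4S^2]$ and sum to at most $4S^2Ja^4\le n/2$.

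One further symbol, labeled $0$, takes the remainder $\lambda_0\ge n/2$. All other symbols have $\lambda_i=0$. There are enough symbols, since $Ja^3+1\le k/(2a)$.

Let $\mathbb P$ be the joint law of the signs and the light counts. The light counts determine all the counts. Let $\mathbb Q$ be the law under which, given the signs, the light counts are independent Poisson variables. Then

$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\pi_{\lambda_0}(n_0)}{\pi_n(n)}\le C, \tag{25}$$

where $n_0$ is $n$ minus the sum of the light counts. When $n_0<0$ the ratio is zero, and we define $\hat u$ arbitrarily.

Under $\mathbb Q$, the signs are independent given the counts. For a light symbol with center $m=z_v+\alpha H$ and count $r$, the posterior mean of $\lambda_i$ is

$$b(m,r)=m+s\tanh\theta,\qquad\theta=r\,\operatorname{artanh}(s/m)-s.$$

The posterior variance is $s^2/\cosh^2\theta$. Write $b_i=b(m,n_i)$.

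The function $b$ increases in $r$. For $r\le2m$, since $s^2\le m/9$,

$$\partial_mb\ge1-\frac{rs^2}{m^2-s^2}\ge\frac12. \tag{26}$$

For $r\in[z_v,z_v+S]$, we have $|\theta|\le C$. On that range,

$$\partial_rb\ge c,\qquad \operatorname{Var}_{\mathbb Q}(\lambda_i\mid n_i=r)\ge cS^2,\qquad c/S\le\mathbb Q(n_i=r)\le1/S, \tag{27}$$

the last by Stirling's formula.

*No estimate gains much over $b$.* Let $x_i$ be the point of $[m-s,m+s]$ nearest to $n\hat u_i$. By (10),

$$nD(p,\hat u)\ge\sum_{\rm light}K(\lambda_i,x_i)=\sum_{\rm light}K(\lambda_i,b_i)+X,$$

where

$$X=M-\sum_{\rm light}(\lambda_i-b_i)\log\frac{x_i}{b_i},\qquad M=\sum_{\rm light} K(b_i,x_i).$$

Since $|\log(x_i/b_i)|\le1$, we have $K(b_i,x_i)\ge\frac13b_i\log^2(x_i/b_i)$. Condition under $\mathbb Q$ on the counts and on any randomization in $\hat u$. Then $X$ has mean $M$ and variance at most $M/3$.

For any square-integrable variable $V$ and any $x<EV$,

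$$E(x-V)_+\le\frac{\operatorname{Var}V}{4(EV-x)}, \tag{28}$$

because $(w-\delta)_+\le w^2/(4\delta)$ for $\delta>0$. Also $X=0$ when $M=0$. Hence $E_{\mathbb Q}(-X)_+\le1/12$.

*A concordant pmf gains much more.* For $1\le l\le a$, define the tent function

$$\phi_{v,l}(r)=\big(H/2-|r-z_v-(l-\tfrac12)H|\big)_+.$$

These functions are positive on disjoint subintervals of $[z_v,z_v+S]$. With sums over the block $(v,\alpha)$, put

$$V_{v,\alpha,l}=\sum_i\phi_{v,l}(n_i)\frac{\lambda_i-b_i}{b_i},\qquad Z_{v,\alpha,l}=\frac4{S^2}\sum_i\phi_{v,l}(n_i)^2.$$

Let $\kappa\le1/2$ be a small positive absolute constant. Give symbol $i$ of this block the weight

$$g_i=b_i+\kappa\sum_l\operatorname{sign}(V_{v,\alpha,l})\,\phi_{v,l}(n_i).$$

Put $g_i=\lambda_i$ for all symbols that are not light.

Let $\Omega$ be the event that every light count satisfies $|n_i-z_v|<GS/2$ for its own $v$. Applying (11) with deviation $4\sqrt{\log n}$, and then (25), gives $\mathbb P(\Omega^c)\le Cn^{-15}$.

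On $\Omega$, the normalized weights are concordant. To see this, fix $v$ and regard the weight as a function of $(\alpha,r)$.

- It is nondecreasing in $r$ for small $\kappa$, by (27), since the tents have slope at most $1$.
- It is nondecreasing in $\alpha$, by (26). Passing to the next group raises $b$ by at least $H/2$, and changes the perturbation by at most $\kappa H$.

Since groups consist of whole levels, (1) holds among light symbols with the same $v$. For different $v$, both the counts and the weights are strictly ordered by $v$, because $g_i\in[z_v-S,z_v+2S]$. The light counts are positive and sum to at most $5n/16$. So the symbols of weight zero are exactly those of count zero, and symbol $0$ has the strictly largest count and the largest weight. This verifies (1) for all pairs.

The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, gives

$$\sum_{\rm light}\big[K(\lambda_i,b_i)-K(\lambda_i,g_i)\big]\ge Y:=\sum_{v,\alpha,l}\big(\kappa|V_{v,\alpha,l}|-\kappa^2Z_{v,\alpha,l}\big).$$

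Under $\mathbb Q$, each $V=V_{v,\alpha,l}$ is a sum of $a^3$ independent centered terms. Each term is at most $1/a$ in absolute value. By (27), it is nonzero with probability at most $1/a$, and its second moment is at least $cH^3/S^3=c/a^3$. Thus $c\le EV^2\le C$ and $EV^4\le C$. By Hölder's inequality,

$$E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}\ge c.$$

Each $Z$ is at most $a^{-2}$ times a binomial variable of mean at most $a^2$, so $EZ^2\le C$.

For small $\kappa$, every term of $Y$ therefore has mean at least $c$ and second moment at most $C$. The $Ja$ blocks are independent and contribute $a$ terms each. Hence

$$E_{\mathbb Q}Y\ge cJa^2,\qquad \operatorname{Var}_{\mathbb Q}Y\le CJa^3.$$

With $T=E_{\mathbb Q}Y/2$, (28) gives $E_{\mathbb Q}(T-Y)_+\le Ca$.

*Conclusion.* On $\Omega$, (10) shows that $n$ times the excess loss is at least $X+Y$. Off $\Omega$, it is at least $-n\log k\ge-n^2$, because the uniform pmf is concordant. Using (25),

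$$nE_{\mathbb P}\Big[D(p,\hat u)-\min_{u\in\mathcal C}D(p,u)\Big]\ge T\,\mathbb P(\Omega)-C(1+a)-n^2\,\mathbb P(\Omega^c).$$

This is at least $cJa^2$ when $C_0$ is large. Some choice of signs attains the average, and (24) completes the proof. □

### A.6 Proof of Theorem 3

*Upper bound.* Take independent Poisson counts for now. Fix one half $\mathcal H$ of the alphabet, and let $\mu$ be the model selected from the other half. Define a model $\mu'$ by

$$\mu'_c=2\sum_{i\in\mathcal H,\ c(i)=c}\delta_{\lambda_i}.$$

For a rectangle $Q$, both $2\hat A'(Q)$ and $A_{\mu'}(Q)$ are sums of independent variables in $[0,2]$ with mean $A_{\mu^p}(Q)$. Apply (11) with $s=t$ to all of them. Outside the exceptional events, $\mu^\circ\in\mathcal A(2\hat A')$, and $|\sqrt{A_{\mu'}}-\sqrt{A_\mu}|\le5t$ on every rectangle.

Let $\mathcal G$ be the compact set of clipped rules. Let $g^*\in\mathcal G$ minimize

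$$\ell(f)=\sum_{c,\ r\le n}\big[A_{\mu'}f-B_{\mu'}\log f\big],$$

and put $e(f)=\ell(f)-\ell(g^*)$. We choose $g^*$ as a function of $p$ and the split only.

Apply (17) to the table $(A_{\mu'},B_{\mu'})$ and the rule $g^*$. By (15), Lemma 1 holds with $N=1$. We use it for $j\le n^{1/3}$, and use (12) and (13) for the other bands. This gives

$$e(g_\mu)\lesssim\sum_{j\le n^{1/3}}(m_j^{1/3}+1)+\sum_{j>n^{1/3}}A_{\mu'}(W_j)\lesssim n^{1/3}. \tag{29}$$

The last step uses

$$\sum m_j^{1/3}\le\Big(\sum\sigma_j^2m_j\Big)^{1/3}\Big(\sum\sigma_j^{-1}\Big)^{2/3}\quad\text{and}\quad\sum_{c,r}rA_{\mu'}(c,r)\le2n.$$

Now condition on the split and on the counts outside $\mathcal H$. For a fixed $f\in\mathcal G$, write $u=\log(f/g^*)$. For $i\in\mathcal H$, let

$$\zeta_i(f)=2\,(f-g^*-\lambda_iu)(c(i),n_i)$$

if $n_i\le n$ and $|\sqrt{n_i}-\sqrt{\lambda_i}|\le t$, and let $\zeta_i(f)=0$ otherwise. These variables are independent, and their means sum to $e(f)+O(1)$.

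In the first case, $\zeta_i=2\int_{g^*}^f(y-\lambda_i)\,dy/y$. So (12) gives $|\zeta_i|\lesssim\sigma|u|\lesssim1$. We also have

$$\zeta_i^2\lesssim(\sqrt f-\sqrt{g^*})^2+\lambda_iu^2.$$

For $j\ge2t$ this holds because $\sigma^2\lesssim\lambda_i$. For $j<2t$ it holds because $f,g^*,\lambda_i\lesssim1$.

For every $h\in\mathcal G$, the optimality of $g^*$ gives $e(f)\ge\ell(f)+\ell(g^*)-2\ell(h)$. The choices $h=\sqrt{fg^*}$ and $h=(f+g^*)/2$ yield

$$\sum A_{\mu'}(\sqrt f-\sqrt{g^*})^2\le e(f),\qquad 2\sum B_{\mu'}\log\cosh(u/2)\le e(f).$$

Since $|u|\lesssim1$, it follows that $\sum_iE\zeta_i^2\lesssim e(f)$. By Bernstein's inequality, with probability at least $1-2e^{-t^2}$,

$$\Big|\sum_i\zeta_i(f)-e(f)\Big|\lesssim\sqrt{e(f)}+1.$$

On that event, for some $\Gamma\lesssim1$,

$$-\Gamma\le\sum_{i\in\mathcal H}\zeta_i(f)\le2e(f)+\Gamma. \tag{30}$$

For $\beta>0$, let $g^\beta\in\mathcal G$ be obtained by rounding $\beta g$ up to a multiple of $1/k$ and then clipping. Each entry is nondecreasing in $\beta$ and takes at most $kg^+(n)+3$ values. So there are at most $300n^3k^3$ distinct rules $g^\beta$.

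Apply (30) to all these rules and to $g_\mu$, which is fixed by the conditioning. Do this for both halves, and require also statement (a) of Lemma 2. After passing to the actual counts, all the required events hold with probability at least $1-(nk)^{-10}$.

Let $x_i$ be the weights that define $\check p$. By (29) and (30), simultaneously for all $\beta$,

$$\sum_i\big[K(\lambda_i,x_i)-K(\lambda_i,g^\beta(c(i),n_i))\big]\lesssim n^{1/3}.$$

Each term is $\lesssim1$, so the sum is also $\lesssim k$.

Choose $\beta$ so that $\sum_i\beta g(c(i),n_i)=n$. Rounding and clipping together add at most $2$ to the sum of the $K$'s. Hence (10) gives

$$D(p,\check p)-D(p,p^g)\lesssim\min\{k,n^{1/3}\}/n.$$

On the exceptional event, $D(p,\check p)\lesssim1$ as in Proposition 1. This proves (9).

*Lower bound.* Use the construction of Section A.5 with $a=1$, which needs no condition on $q$. There is one light symbol for each $v$, and $J\ge cG^{-2/3}\min\{k,n^{1/3}\}$.

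Define a rule that depends on $p$ and is constant in the level. Its value is the $\lambda_i$ of the $v$th light symbol when $|r-z_v|<GS/2$. Its value is $\lambda_0$ when $r>n/2$, and $1/k$ at all other $r$. On $\Omega$, (10) gives $nD(p,p^g)\le1$. In all cases, $D(p,p^g)\le\log(nk^2)\le3n$.

Now let $Y=\sum_{\rm light}K(\lambda_i,b_i)$. Under $\mathbb Q$, its $J$ terms are independent and bounded by $C$. Each has mean at least $c$, by (27). On $\Omega$, $n$ times the excess loss is at least $X+Y-1$. As at the end of Section A.5, (25) and (28) show that its expectation under $\mathbb P$ is at least $cJ$. □
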